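# Worst-case learning rates of twin support vector machines on data with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract**
Consistency does not say how many samples a classifier needs. We study this question for twin support vector machines (TWSVMs) on noiseless data that lie on a unit sphere and are linearly separable with margin $\gamma$. From $m$ such samples, an ordinary SVM attains expected risk at most $1/(\gamma^2m)$. We use the framework of Xu, Huang and Zhou, which compares the absolute values of two fitted functions. The losses are squared on one class and hinge or squared hinge on the other, with weights in a fixed range. The kernel is bounded by one, and the squared norm, including the bias, is penalized with a coefficient of at most one. For small $\gamma$ and large $m$, we prove that the best dimension-free worst-case risk, over all uniformly continuous kernels and all such coefficients, is $m^{-\Theta(\sqrt\gamma)}$ up to constant factors. For the surrogate risks, the best exponent is exactly $\frac4\pi\arctan\sqrt{2\gamma/(1+\gamma^2)}$ for every $\gamma\in(0,1)$. If the coefficients are at least $m^{-1/2}$, the lower bound on the risk already holds in dimension $O(\ln m)$, for every continuous kernel.

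**Keywords** Binary classification · Twin support vector machine (TWSVM) · Learning rate · Lower bound · Margin · Harmonic measure

## 1 Introduction

A learning algorithm is consistent if its risk tends to the Bayes risk as the sample grows. Steinwart [17] established universal consistency for a large family of regularized kernel classifiers. A rate of convergence requires an assumption on the distribution, and the classical one is separability with margin $\gamma$. Under it, the hard-margin SVM has expected risk at most $1/(\gamma^2m)$ in every dimension [19]; see also [7].

Two types of lower bounds are known for convex methods on halfspaces. The first relies on noise. For example, Ben-David et al. [3] treated linear predictors, and Daniely et al. [4], whose work is the closest to ours, treated arbitrary kernels. These results compare the learned classifier with the best halfspace on noisy data, and they give nothing on separable data. The second type concerns approximation. For instance, Klivans and Sherstov [11] bounded the number of features needed to approximate majorities pointwise. Such a bound does not imply misclassification, since a poor approximation can have the correct sign.

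Upper bounds have come from polynomial approximation. Shalev-Shwartz et al. [15] learned margin halfspaces agnostically with a kernel method, using $\exp(\tilde O(1/\gamma))$ samples. Kanade and Thaler [10] showed that one-sided approximation suffices for reliable learning, and that it reduces the degree needed for majorities to about its square root.

TWSVMs were introduced by Jayadeva et al. [9]. They fit two functions, each close to zero on one class and away from zero on the other. Their accuracy is usually reported to be comparable to that of SVMs [18]. Xu et al. [20] placed many variants in one framework and stated conditions for universal consistency, without rates.

This paper determines how far such statements can be strengthened on separable data. We take the regularized machines of Sect. 3, with loss weights in a fixed range and regularization parameters $c_1,c_2\le1$. For large $m$ we prove the following.

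- For small $\gamma$, the best dimension-free worst-case risk over all uniformly continuous kernels and all $c_1,c_2$ is $m^{-\Theta(\sqrt\gamma)}$, up to constant factors (Theorems 3 and 5). The lower bound covers machines arbitrarily close to interpolation.
- For the surrogate risks, the best exponent is exactly the harmonic measure $\beta(\gamma)$ of Eq. (1) (Theorems 4 and 5).
- If $c_1,c_2\ge m^{-1/2}$, the lower bound on the risk holds in every dimension $d\ge50\ln m$, for every continuous kernel (Theorem 1).
- In these dimensions the risk can be nearly $1/2$ until $m$ reaches $\exp(\Omega(\gamma^{-1/2}))$. This is proved for equal loss weights, at most one for the hinge loss, and small $c_1,c_2\ge m^{-1/3}$ (Theorem 2).

Thus these machines need exponentially many samples in $\gamma^{-1/2}$, where an SVM needs $O(\gamma^{-2})$. The cause is the proximal term, which turns separation into one-sided approximation. To our knowledge, these are the first kernel-independent lower bounds on the learning rate of TWSVMs. As usual for worst-case rates, the hard distribution depends on $m$.

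Section 2 collects the tools, and Sect. 3 specifies the machines. Section 4 defines the optimal rates and outlines the argument. Section 5 states the results, and Sect. 6 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere of $\ell^2$, and let $\mathbb S^{d-1}=\mathbb S\cap\mathbb R^d$. The input space $X$ is one of these spheres. A *kernel* is a continuous positive semi-definite function $k$ on $X\times X$ with $k(x,x)\le1$. To include the bias, we let $H$ be the reproducing kernel Hilbert space (RKHS) of $1+k$, with feature map $\Phi$. Then $\|1\|\le1$ and $f(x)^2\le2\|f\|^2$ for $f\in H$.

**Definition 1** A *dot-product kernel* has the form $\kappa(\langle x,x'\rangle)$, where $\kappa(t)=\sum_{j\ge0}a_jt^j$, $a_j\ge0$ and $\sum_j a_j\le1$.

We use three classical facts.

**(F1)** If $\kappa$ is continuous and $\kappa(\langle x,x'\rangle)$ is a kernel on every $\mathbb S^{d-1}$, then it is a dot-product kernel [14].

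**(F2)** Consider uniformly bounded functions on the groups $SO(d)$ with a common modulus of continuity in the Hilbert–Schmidt metric. Their variances under Haar measure tend to zero as $d\to\infty$ [6].

**(F3)** The average of a spherical harmonic $Y$ of degree $j$ over $\{x\in\mathbb S^{d-1}:\langle w,x\rangle=t\}$ is $P_j(t)Y(w)$. Here $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,Z)^j$, and $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$ [1, Chap. 2]. Moreover, $\Pr(|Z|>u)\le2e^{-(d-1)u^2/2}$ [2].

For $0<\gamma<1$, define on the unit disc slit along $[\gamma,1)$

$$\varphi_\gamma(z)=\frac4\pi\arctan\sqrt{\frac{\gamma-z}{1-\gamma z}},\qquad \beta(\gamma)=\varphi_\gamma(-\gamma)=\frac4\pi\arctan\sqrt{\frac{2\gamma}{1+\gamma^2}}. \tag{1}$$

The square root maps the slit disc onto the right half-disc. Hence $\operatorname{Re}\varphi_\gamma$ is $0$ on the slit and $1$ on the circle, so it is the harmonic measure of the circle.

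Now reflect and rescale this domain, and let $\gamma<\tau$. Let $\mu$ be the harmonic measure on the slit $[-\tau,-\gamma]$ seen from $\gamma$, normalized to mass one. Subharmonicity of $\ln|G|$ [13, Sect. 4.3] and Jensen's inequality give the two-constants inequality

$$|G(\gamma)|^2\le\Big(\int|G|^2d\mu\Big)^{1-\beta(\gamma/\tau)}\Big(\max_{|z|\le\tau}|G(z)|^2\Big)^{\beta(\gamma/\tau)} \tag{2}$$

for every $G$ analytic near $\{|z|\le\tau\}$.

## 3 A framework for twin support vector machines

Fix $q\in\{1,2\}$ and $\Lambda\ge1$. The two losses are

$$\begin{aligned}L_1(1,t)&=t^2/2,& L_1(-1,t)&=\lambda_1(1+t)_+^q,\\ L_2(-1,t)&=t^2/2,& L_2(1,t)&=\lambda_2(1-t)_+^q.\end{aligned}$$

For an i.i.d. sample $S=((x_l,y_l))_{l\le m}$, let

$$f_i=\arg\min_{f\in H}\ \frac1m\sum_{l=1}^mL_i(y_l,f(x_l))+c_i\|f\|^2,\qquad i=1,2. \tag{3}$$

The classifier $f_S$ predicts $1$ if $|f_2(x)|>|f_1(x)|$, and $-1$ otherwise. This is problem (3) of [20] with $\Omega(c,t)=ct^2$. Throughout, the *parameters* satisfy

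$$\lambda_1,\lambda_2\in[1/\Lambda,\Lambda],\qquad c_1,c_2\in(0,1].$$

**Example 1** For $k(x,x')=\langle x,x'\rangle$ and $q=1$, Eq. (3) is the linear twin bounded SVM [16].

**Example 2** For the same kernel and $q=2$, it is the linear improved least squares TWSVM [21], as formulated in Example 3 of [20].

We use no theorem of [20]. In fact these losses do not meet its admissibility hypothesis, since a minimizer of the conditional $L_1$-risk is never positive.

## 4 Learning rates of TWSVMs

### 4.1 Definitions

**Definition 2** (*Margin*) The class $\mathcal P_\gamma$ consists of the distributions on $X\times\{-1,1\}$ for which some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely.

**Definition 3** (*Risks*) The risk $R_P(f_S)$ is the probability of misclassifying a new sample. The $L_i$-risk is $R_{i,P}(f)=\mathbb E_PL_i(y,f(x))$.

For $P\in\mathcal P_\gamma$, the Bayes risk and both minimal $L_i$-risks are zero.

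**Definition 4** (*Optimal rates*) For $X=\mathbb S$ and fixed $\lambda_1,\lambda_2$, put

$$\mathcal R_m(\gamma)=\inf\sup_{P\in\mathcal P_\gamma}\mathbb E R_P(f_S),\qquad \mathcal L_m(\gamma)=\inf\sup_{P\in\mathcal P_\gamma}\mathbb E\big[R_{1,P}(f_1)+R_{2,P}(f_2)\big].$$

The infima run over all uniformly continuous kernels and all $c_1,c_2\in(0,1]$. These choices may depend on $m$ and $\gamma$.

### 4.2 Assertion

Call $t=\langle w,x\rangle$ the *level* of $x$. We assert that no kernel lets the two functions change quickly enough between the levels $-\gamma$ and $\gamma$. The argument has four steps.

Step 1: Find a distribution of levels on one side of the margin that controls polynomials just across it.

Step 2: Make the positive class rare. Show that on the negative samples $f_2$ is small, while $f_1$ stays away from zero on average.

Step 3: Show that this forces $|f_2|<|f_1|$ on part of the positive class, provided the estimates generalize and the level averages are close to polynomials of degree $O(\ln m)$.

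Step 4: Verify these two provisos for an arbitrary kernel.

The use of unequal class masses, background mass that restrains polynomials, and a random direction $w$ follows Daniely et al. [4]. Their background is label noise on both sides of the hyperplane. Ours must be correctly labeled, so it controls each function from one side only.

## 5 Theoretical results

Put $D=\lceil48\ln m\rceil$ and $T=e^{6\sqrt\gamma D}$, so that $T\le m^{300\sqrt\gamma}$ for $m\ge3$. A function is *almost polynomial* if, uniformly on $[-1/2,1/2]$, it is within $1/m$ of a polynomial of degree at most $D$. A minus subscript on a measure denotes its reflection under $t\mapsto-t$.

**Lemma 1** *Let $\gamma\le1/100$. There are probability measures $\omega=(\omega'+\omega'')/2$ and $\nu$ on $I=[\gamma,1/2]$, where $\omega',\omega''$ are probability measures and $\omega'$ is supported in $[\gamma,3\gamma]$, such that every real polynomial $p$ of degree at most $D$ satisfies:*

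(a) $p(-\gamma)^2\le T^2\int|p|\,d\omega'\int|p|\,d\omega''$;

(b) $|p(t)|\le2T\int|p|\,d\omega$ *for* $t\in[-3\gamma,-\gamma]$;

(c) $\max_Ip^2\le(2D+1)\gamma^{-1/2}\int p^2d\omega$;

(d) $|p(-\gamma)-p(\gamma)|\le(T-1)\int|p|\,d\nu$.

Lemma 1 is Step 1. For the next two steps, set

$$\delta=\frac1{24\Lambda},\qquad B=\frac{50\Lambda}\delta,\qquad \eta=\frac{\delta^2}{64\sqrt B\,T^2},\qquad \rho=\frac{\eta^4}{320B^2T}.$$

Let $\gamma_0=10^{-8}$ and $A=3900$; we have not optimized these constants. In Lemmas 2 and 3 we assume $\gamma\le\gamma_0$ and $m\ge m_0(\Lambda)$. Since $\rho$ is a constant multiple of $T^{-9}\ge m^{-0.27}$, we then have

$$m^{-1/2}\le\rho\le\eta\le\delta^2/128,\qquad \frac{\rho\eta^2}{64B}\ge a(\Lambda)\,m^{-A\sqrt\gamma}, \tag{4}$$

with $a(\Lambda)>0$. Let $Q$ be the law of $(t,y)$ with the following three components.

| Component | Mass | Label | Level |
|---|---|---|---|
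| positive | $\rho$ | $1$ | $t\sim\omega$ |
| tail | $\delta$ | $-1$ | $t\sim\omega_-$ |
| bulk | $1-\rho-\delta$ | $-1$ | $t=-\gamma$ |

Let $n_+$ and $n_0$ count the positive and the bulk samples.

**Lemma 2** *Suppose the levels and labels follow $Q$. With probability at least $0.99$, $n_+\le2\rho m$ and $n_0\ge(1-2\delta)m$. On this event, for every kernel and all parameters,*

$$\frac1{n_0}\sum_{\rm bulk}f_1(x_l)\le-\delta,\qquad \sum_{y_l=1}f_1(x_l)^2\le6\rho m,\qquad \sum_{y_l=-1}f_2(x_l)^2\le4\Lambda\rho m,$$

*and $\|f_1\|^2\le1+\rho/c_1$, $\|f_2\|^2\le2\Lambda\rho/c_2$.*

**Lemma 3** *Let $F_1(t,z),F_2(t,z)$ be bounded and measurable, with $z$ random. Suppose that $\mathbb E_zF_1$ and $\mathbb E_zF_2^2$ are almost polynomial in $t$, and that*

$$\mathbb E_zF_1(-\gamma,z)\le-\frac\delta2,\qquad \int\mathbb E_zF_1^2\,d\omega\le B,\qquad \int\mathbb E_zF_2^2\,d\omega_-\le B\rho. \tag{5}$$

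*If $t\sim\omega$ is independent of $z$, then $\Pr(|F_2|<|F_1|)\ge\eta^2/(32B)$.*

Lemmas 2 and 3 are Steps 2 and 3. The next two subsections carry out Step 4 under different conditions. Both use a standard concentration bound.

**Lemma 4** *Let $E$ be a mixture component of mass $\pi_E$. Consider an RKHS whose reproducing kernel has diagonal at most $M$ on this component. With probability at least $0.99$, all $f,g$ in that space satisfy*

$$\Big|\frac1m\sum_{l\in E}f(x_l)g(x_l)-\mathbb E[fg\mathbf 1_E]\Big|\le10M\sqrt{\pi_E/m}\,\|f\|\|g\|.$$

### 5.1 Lower bounds based on spherical averaging

Given $w\in\mathbb S^{d-1}$, let $\bar f(t)$ be the average of $f$ over the points of level $t$.

**Lemma 5** *Let $m\ge5$ and $d\ge50\ln m$. For every kernel on $\mathbb S^{d-1}$ there is a direction $w$ such that $\bar f$ and $\overline{f^2}$ are almost polynomial whenever $\|f\|^2\le m/5$.*

**Theorem 1** *There are $a>0$ and $m_0$, depending only on $\Lambda$, with the following property. Let $\gamma\le\gamma_0$, $m\ge m_0$ and $d\ge50\ln m$. For every kernel on $\mathbb S^{d-1}$ there is $P\in\mathcal P_\gamma$ such that, with probability at least $0.9$,*

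$$R_P(f_S)\ge a\,m^{-A\sqrt\gamma} \tag{6}$$

*simultaneously for all parameters with $c_1,c_2\ge m^{-1/2}$.*

Because the bound is simultaneous, cross-validation within this range does not help. For our losses, each of the growth conditions in Theorems 4–6 of [20] forces $mc_i^2\to\infty$. So the range eventually contains every sequence allowed there.

**Theorem 2** *For $\epsilon\in(0,1/2)$ there are $a,c^*>0$ and $m_0$, depending only on $\epsilon$ and $\Lambda$, with the following property. Let $m_0\le m\le e^{a/\sqrt\gamma}$ and $d\ge50\ln m$. For every kernel on $\mathbb S^{d-1}$ there is $P\in\mathcal P_\gamma$ such that, with probability at least $0.9$,*

$$R_P(f_S)\ge1/2-\epsilon$$

*simultaneously for all $c_1,c_2\in[m^{-1/3},c^*]$ and all $\lambda_1=\lambda_2\in[1/\Lambda,\Lambda]$, with $\lambda_1\le1$ if $q=1$.*

### 5.2 Lower bounds based on dot-product kernels

A higher dimension removes the lower limit on $c_1,c_2$. There, the nonlinear part of a dot-product kernel acts as a ridge penalty, an effect known from [5, 12]. For orthonormal vectors $e_0,e_1,\dots$ and an index $z\ge1$, write

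$$x(t,z)=te_0+\sqrt{1-t^2}\,e_z.$$

**Lemma 6** *Take a dot-product kernel and a sample $x_l=x(t_l,z_l)$ with distinct $z_l$ and $|t_l|\le\tau<1$. Put $M=1+n_+/(1-\tau^2)$. For all parameters there are functions $G_1,G_2$, analytic in the unit disc, such that $f_i(x(t,z))=G_i(t)$ for every unused index $z$, and*

$$\sup_{|\zeta|<1}|G_i(\zeta)-G_i(0)|^2\le M,\qquad \sum_l\big(f_i(x_l)-G_i(t_l)\big)^2\le M.$$

The bound $M$ does not involve $c_1$ or $c_2$. The next lemma, a Dvoretzky–Milman type argument, extends its use to other kernels.

**Lemma 7** *For every uniformly continuous kernel $k$ on $\mathbb S$ there is a dot-product kernel $\kappa$ with the following property. For all $m,n$ and $c_0,\varepsilon>0$, some linear isometry $U:\mathbb R^n\to\ell^2$ satisfies*

$$|f_i^{k,US}(Ux)-f_i^{\kappa,S}(x)|\le\varepsilon,\qquad i=1,2,$$

*for all $x\in\mathbb S^{n-1}$, all samples $S$ of size $m$ in $\mathbb S^{n-1}$, and all parameters with $c_1,c_2\ge c_0$. The superscripts give the kernel and the sample.*

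**Theorem 3** *There are $a>0$ and $m_0$, depending only on $\Lambda$, such that the following holds for $\gamma\le\gamma_0$ and $m\ge m_0$.*

(a) *There is $P\in\mathcal P_\gamma$ in dimension $50m^2+1$ such that, with probability at least $0.9$, Eq. (6) holds simultaneously for all dot-product kernels and all parameters.*

(b) *For every uniformly continuous kernel on $\mathbb S$ and every $c_0>0$, there is $P\in\mathcal P_\gamma$ with finite-dimensional support such that, with probability at least $0.9$, Eq. (6) holds simultaneously for all parameters with $c_1,c_2\ge c_0$.*

**Example 3** On the sphere, every Gaussian kernel is a dot-product kernel. Part (a) therefore applies even if the width and all four parameters are chosen using the test error.

**Theorem 4** *Let $\gamma\in(0,1)$, $\epsilon>0$ and $m\ge m_0(\gamma,\epsilon,\Lambda)$. For every uniformly continuous kernel on $\mathbb S$ and every $c_0>0$, there is $P\in\mathcal P_\gamma$ such that, with probability at least $0.9$,*

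$$R_{2,P}(f_2)\ge m^{-\beta(\gamma)-\epsilon}$$

*simultaneously for all parameters with $c_1,c_2\ge c_0$.*

### 5.3 Upper bound based on stability

The following estimate is a leave-one-out bound in the manner of Zhang [22].

**Lemma 8** *For every distribution $P$ and all fixed parameters with $c_i\ge1/m$,*

$$\mathbb ER_{i,P}(f_i)\le9\Lambda^2\inf_{f\in H}\big(R_{i,P}(f)+c_i\|f\|^2\big).$$

We combine it with the kernel used in [15] and an analytic version of the one-sided approximations in [10].

**Theorem 5** *Let $0<r<1$ and $k(x,x')=(1-r^2)/(1-r^2\langle x,x'\rangle)$. Fix parameters with $c_1=c_2=c\ge1/m$. For all $\gamma\in(0,1)$ and $P\in\mathcal P_\gamma$,*

$$\frac{\mathbb ER_P(f_S)}{8\Lambda}\le\mathbb E\big[R_{1,P}(f_1)+R_{2,P}(f_2)\big]\le\frac{108\Lambda^2}{1-r^2}\,c^{\,\beta(r\gamma)}.$$

With $c=1/m$, this machine needs no knowledge of $\gamma$.

**Corollary 1** *There are $a,C>0$ and $m_0$, depending only on $\Lambda$, such that*

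$$a\,m^{-A\sqrt\gamma}\le\mathcal R_m(\gamma)\le C\,m^{-\sqrt\gamma}\qquad(\gamma\le\gamma_0,\ m\ge m_0).$$

*For every fixed $\gamma\in(0,1)$, $\mathcal L_m(\gamma)=m^{-\beta(\gamma)+o(1)}$ as $m\to\infty$.*

For instance, at margin $0.01$ the best exponent for the surrogate risks is about $0.18$.

## 6 Conclusion

On separable data, the TWSVMs of Eq. (3) admit a dimension-free learning rate, but its best exponent is of order $\sqrt\gamma$. For SVMs the exponent is one. The surrogate exponent is exactly $\beta(\gamma)\sim(4\sqrt2/\pi)\sqrt\gamma$.

For the classification risk we have determined only the order of the exponent, and we do not know whether it also equals $\beta(\gamma)$. Our theorems do not cover loss weights that tend to zero or infinity with $m$, penalties on the expansion coefficients, or the decision rule that divides each $|f_i|$ by the norm of its weight vector.

## Appendix: Proofs of Lemmas and Theorems

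### A.1 Proof of Lemma 1

Put $h=1/2-\gamma\ge0.49$ and $J(z)=\gamma-h(1-z)^2/(4z)$. Then

$$J(e^{\mathrm i\phi})=\gamma+h\sin^2(\phi/2),\qquad J(e^{-\sigma})=\gamma-h\sinh^2(\sigma/2).$$

The function $z^Dp(J(z))$ is a polynomial, so the logarithm of its modulus is subharmonic. With the Poisson kernel $\Pi_\sigma(\phi)=\sinh\sigma/(\cosh\sigma-\cos\phi)$, this gives

$$\ln|p(J(e^{-\sigma}))|\le D\sigma+\int_{-\pi}^{\pi}\ln|p(J(e^{\mathrm i\phi}))|\,\Pi_\sigma(\phi)\frac{d\phi}{2\pi}. \tag{7}$$

Define $s>0$ by $h\sinh^2(s/2)=2\gamma$, so that $J(e^{-s})=-\gamma$. Let $\omega$ be the image of $\Pi_s\,d\phi/2\pi$ under $\phi\mapsto J(e^{\mathrm i\phi})$.

The interval $[\gamma,3\gamma]$ corresponds to $|\phi|\le\phi_0$, where $\sin(\phi_0/2)=\sinh(s/2)$. Its mass is
$$\frac2\pi\arctan\frac{\tan(\phi_0/2)}{\tanh(s/2)}\ge\frac12.$$
Let $\omega'$ be $\omega$ conditioned on this interval, and let $\omega''=2\omega-\omega'$.

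A point of $[-3\gamma,-\gamma]$ equals $J(e^{-\sigma})$ with $2\gamma\le h\sinh^2(\sigma/2)\le4\gamma$. Hence $s\le\sigma\le6\sqrt\gamma$ and $\Pi_\sigma/\Pi_s\le\sinh\sigma/\sinh s\le2$. Jensen's inequality in Eq. (7) gives (b). Taking $\sigma=s$ and applying Jensen's inequality to $\omega'$ and $\omega''$ separately gives (a).

The square of a trigonometric polynomial of degree $D$ is at most $2D+1$ times its mean. Since $\Pi_s\ge\tanh(s/2)\ge\sqrt\gamma$, (c) follows.

For (d) we use the extrapolation nodes of Hoel and Levine [8], $t_j=J(e^{\mathrm ij\pi/D})$ for $0\le j\le D$. Lagrange interpolation gives $p(-\gamma)=\sum_j\ell_jp(t_j)$, where $\ell_j$ has sign $(-1)^j$ and $\ell_0\ge1$. Apply this to the Chebyshev polynomial defined by $p(J(z))=(z^D+z^{-D})/2$. It yields $\sum_j|\ell_j|=\cosh(Ds)\le T$.

Since $t_0=\gamma$, the difference $p(-\gamma)-p(\gamma)$ is a combination of the $p(t_j)$ whose absolute coefficients sum to at most $T-1$. Normalize these absolute coefficients to obtain $\nu$. ∎

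### A.2 Proof of Lemma 2

The bounds on the counts follow from Chebyshev's inequality and Eq. (4).

Comparing $f_2$ with $0$ in Eq. (3) gives
$$\frac1{2m}\sum_{y_l=-1}f_2(x_l)^2+c_2\|f_2\|^2\le2\Lambda\rho,$$
which proves both claims about $f_2$. Comparing $f_1$ with the constant $-1$ gives
$$\frac1{2m}\sum_{y_l=1}f_1(x_l)^2+c_1\|f_1\|^2\le\frac{n_+}{2m}+c_1,$$
and hence the bound on $\|f_1\|$. If $c_1\le n_+/m$, the sum is at most $3n_+$. Otherwise $\|f_1\|^2\le3/2$, so $f_1^2\le3$ everywhere, and the sum is again at most $3n_+\le6\rho m$.

Finally, compare $f_1$ with the constant $-\theta$, where $\theta=1/(3\Lambda)$. Since $c_1\le1$,
$$\frac1m\sum_{\rm bulk}(1+f_1(x_l))_+^q\le1-\theta+\tfrac32\Lambda\theta^2=1-4\delta.$$
The average of these terms over the bulk is at most $(1-4\delta)/(1-2\delta)\le1-2\delta$. As $(1+u)_+^q\ge1+qu$, the bulk average of $f_1$ is at most $-2\delta/q\le-\delta$. ∎

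### A.3 Proof of Lemma 3

Let $p_1,p_2$ be the polynomials approximating $\mathbb E_zF_1$ and $\mathbb E_zF_2^2$. By Eq. (5) and $\omega''\le2\omega$,
$$|p_1(-\gamma)|\ge\delta/4,\qquad \int|p_1|\,d\omega''\le\sqrt{2B}+1/m\le2\sqrt B.$$
Lemma 1(a) gives $\int|p_1|\,d\omega'\ge2\eta$.

Draw $t$ from $\omega'$. Then $\mathbb E|F_1|\ge2\eta-1/m\ge\eta$ and $\mathbb EF_1^2\le2B$. By the Cauchy–Schwarz inequality,
$$\Pr(|F_1|\ge\eta/2)\ge\eta^2/(8B).$$

For $t\in[\gamma,3\gamma]$, the reflection of Lemma 1(b), applied to $p_2$, gives
$$\mathbb E_zF_2(t,z)^2\le2T(B\rho+1/m)+1/m\le5TB\rho.$$
By Markov's inequality, $\Pr(|F_2|\ge\eta/2)\le20TB\rho/\eta^2=\eta^2/(16B)$.

So $|F_2|<|F_1|$ with probability at least $\eta^2/(16B)$ when $t\sim\omega'$. The claim follows from $\omega\ge\omega'/2$. ∎

### A.4 Proof of Lemma 4

Let $\Psi$ be the feature map. The operator $\frac1m\sum_{l\in E}\Psi(x_l)\otimes\Psi(x_l)$ is an average of $m$ i.i.d. terms. Its variance in the Hilbert–Schmidt norm is at most $M^2\pi_E/m$. Apply Chebyshev's inequality. ∎

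### A.5 Proof of Lemma 5

Let $\Psi=(\Phi,\Phi\otimes\Phi)$, so that $\|\Psi\|^2\le6$. Let $\Psi_j$ be its spherical harmonic component of degree $j$. By Parseval's identity, the mean of $\sum_j\|\Psi_j(w)\|^2$ over $w$ is at most $6$. Fix a $w$ at which this sum is at most $6$.

With $Z$ as in (F3), put $V=(1+3Z^2)/4$. Then $P_j(t)^2\le\mathbb EV^j$ for $|t|\le1/2$. Splitting at $Z^2=1/3$ and using $d-1\ge D$, we get
$$\mathbb EV^{2D}\le4^{-D}+2e^{-(d-1)/6}\le3e^{-D/6}.$$
The variable $1-Z^2$ has the $\mathrm{Beta}(\frac{d-2}2,\frac12)$ law, so $\mathbb E(1-Z^2)^{-2}=\frac{(d-3)(d-5)}{(d-4)(d-6)}\le2$. By the Cauchy–Schwarz inequality,
$$\sum_{j>D}\max_{|t|\le1/2}P_j(t)^2\le\frac43\,\mathbb E\frac{V^D}{1-Z^2}\le4e^{-D/12}\le4m^{-4}.$$

For $F=\langle v,\Psi\rangle$, (F3) gives $\bar F(t)=\sum_jP_j(t)\langle v,\Psi_j(w)\rangle$ in $L^2$. By the last display, the series converges uniformly on $[-1/2,1/2]$, so it equals the continuous function $\bar F$ there. Its tail beyond degree $D$ is at most $2\sqrt6\,m^{-2}\|v\|$.

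Both $f$ and $f^2$ have this form, with $\|v\|=\|f\|$ and $\|v\|=\|f\|^2$ respectively. In each case the tail is at most $1/m$. ∎

### A.6 Proof of Theorem 1

Take $w$ from Lemma 5. Draw $(t,y)$ from $Q$ and put $x=tw+\sqrt{1-t^2}\,z$, where $z$ is a uniform unit vector orthogonal to $w$. This defines $P\in\mathcal P_\gamma$.

With probability at least $0.9$, the event of Lemma 2 holds, and Lemma 4 holds for $H$, with $M=2$, on all three components. For $c_1,c_2\ge m^{-1/2}$ we then have $\|f_1\|^2\le1+\rho\sqrt m$ and $\|f_2\|^2\le2\Lambda\rho\sqrt m$, so Lemma 5 applies. Moreover,

$$\begin{aligned}(1-\rho-\delta)\,\bar f_1(-\gamma)&\le-\delta(1-2\delta)+20\|f_1\|/\sqrt m\le-\delta/2,\\ \rho\int\overline{f_1^2}\,d\omega&\le6\rho+20\sqrt{\rho/m}\,(1+\rho\sqrt m)\le46\rho,\\ \delta\int\overline{f_2^2}\,d\omega_-&\le4\Lambda\rho+40\Lambda\rho.\end{aligned}$$

Thus Eq. (5) holds for $F_i(t,z)=f_i(x)$. A positive point with $|f_2|<|f_1|$ is misclassified. Lemma 3 gives $R_P(f_S)\ge\rho\eta^2/(32B)$, and Eq. (4) completes the proof. ∎

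### A.7 Proof of Theorem 2

Let $\xi\in(0,1/2)$ be a constant to be chosen, and put $c^*=\xi$. Choose $a$ so small that $3\le m\le e^{a/\sqrt\gamma}$ implies $\gamma\le1/100$ and $T-1\le\xi^2$.

Let $y=1$ with probability $\alpha=(1-\epsilon)/2$. Independently, let $yt$ equal $\gamma$ with probability $1-\xi$ (the bulk), and let it follow $\nu$ otherwise (the tail). Define $x$ as in A.6. We work on the event that Lemma 4 holds for all four components. Below, $C$ depends only on $\Lambda$, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $\gamma$, $d$, the kernel and the parameters.

Write $\lambda=\lambda_1=\lambda_2$ and $\theta=\alpha/(1-\alpha)<1$. The constants minimizing the $L_1$- and $L_2$-risks are $-b_1$ and $b_2$, where
$$(b_1,b_2)=\big(\min(1,\lambda/\theta),\ \lambda\theta\big)\quad(q=1),\qquad (b_1,b_2)=\Big(\frac{2\lambda}{\theta+2\lambda},\ \frac{2\lambda}{1/\theta+2\lambda}\Big)\quad(q=2).$$
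Over the allowed values of $\lambda$ we have $b_1-b_2\ge\Delta$, for some $\Delta=\Delta(\epsilon,\Lambda)>0$.

Put $g=f_1+b_1$. Comparison with $0$ gives $\|f_i\|^2\le\Lambda m^{1/3}$. So Lemma 5 applies to $g$, and the errors in Lemma 4 are $o(1)$.

By optimality of $-b_1$, the number $\theta b_1$ is a subgradient of $L_1(-1,\cdot)$ at $-b_1$. Hence the difference $L_1(y,f_1)-L_1(y,-b_1)$

- equals $g^2/2-b_1g$ on positives,
- is at least $\theta b_1g$ on bulk negatives,
- is at least $-\Lambda$ on tail negatives.

By Eq. (3), its sample mean is at most $c_1\le\xi$. Let $W=\mathbb E[g^2\mid y=1]$. Lemma 4 gives
$$\alpha\Big(\frac W2-b_1\big(\mathbb E[g\mid y=1]-(1-\xi)\bar g(-\gamma)\big)\Big)\le(1+\Lambda)\xi+o(1).$$

The inner difference equals $\xi\int\bar g\,d\nu+(1-\xi)(\bar g(\gamma)-\bar g(-\gamma))$. Since $\xi\int|\bar g|\,d\nu\le\sqrt{\xi W}$, Lemma 1(d) bounds it by $2\sqrt{\xi W}+3/m$. As $\alpha\ge1/4$, we obtain $W\le C\xi$ for large $m$.

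Exchanging the classes gives $\mathbb E[(f_2-b_2)^2\mid y=-1]\le C\xi$. So $v=\overline{(f_2-b_2)^2}$ satisfies $v(-\gamma)\le C\xi$ and $\int v\,d\nu_-\le C$. Lemma 5 and the reflection of Lemma 1(d) give $v(\gamma)\le C\xi$.

On the bulk positives, both $f_1+b_1$ and $f_2-b_2$ therefore have mean square at most $C\xi$. When both are smaller than $\Delta/2$ in absolute value, $|f_2|<|f_1|$. Hence
$$R_P(f_S)\ge\alpha(1-\xi)(1-C\xi/\Delta^2),$$
which is at least $1/2-\epsilon$ for small $\xi$. ∎

### A.8 Proof of Lemma 6

Let $f$ be $f_1$ or $f_2$. By the representer theorem, $f=\sum_l\alpha_l(1+\kappa(\langle x_l,\cdot\rangle))$. At an unused index, its value is $G(t)=\sum_l\alpha_l(1+\kappa(t_lt))$. Put
$$\Theta=\sum_{j\ge1}a_j,\qquad u_j=\sum_l\alpha_lt_l^j,\qquad \sigma_l=\kappa(1)-\kappa(t_l^2)\in[(1-\tau^2)\Theta,\Theta].$$
Since $\langle x_l,x_{l'}\rangle=t_lt_{l'}$ for $l\ne l'$, we have
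$$G(\zeta)-G(0)=\sum_{j\ge1}a_ju_j\zeta^j,\qquad f(x_l)-G(t_l)=\alpha_l\sigma_l,\qquad \|f\|^2\ge\sum_{j\ge1}a_ju_j^2+\sum_l\sigma_l\alpha_l^2.$$
So both quantities in the lemma are at most $\Theta\|f\|^2$. If $\Theta=0$ we are done.

Otherwise, the Gram matrix of $\kappa-a_0$ on the sample dominates $(1-\tau^2)\Theta$ times the identity. Its RKHS thus contains a function $g$ that equals $1$ on positive samples and $0$ on negative samples, with squared norm at most $N=n_+/((1-\tau^2)\Theta)$.

The function $g$ has zero empirical $L_2$-loss, and $g-1$ has zero empirical $L_1$-loss. Whatever $c_1,c_2$ are, Eq. (3) gives $\|f_2\|^2\le N$ and $\|f_1\|^2\le N+1$. Hence $\Theta\|f_i\|^2\le M$. ∎

### A.9 Proof of Lemma 7

For $d\ge3$ and a Haar-random $U\in SO(d)$, the mean $\mathbb Ek(Ux,Ux')$ is a kernel on $\mathbb S^{d-1}$ of the form $\kappa_d(\langle x,x'\rangle)$. The functions $\kappa_d$ are bounded and equicontinuous. A subsequence converges uniformly to some $\kappa$, which is a dot-product kernel by (F1).

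Fix $n$ and a fine finite net of $\mathbb S^{n-1}\times\mathbb S^{n-1}$. Apply (F2) to $U\mapsto k(Ux,Ux')$ at each point of the net, along this subsequence. By uniform continuity, there are isometries $U$ for which
$$\sup_{x,x'\in\mathbb S^{n-1}}|k(Ux,Ux')-\kappa(\langle x,x'\rangle)|$$
is arbitrarily small.

The value $f_i(x)$ depends only on the labels, the parameters and the Gram matrix of $x_1,\dots,x_m,x$. Represent these points by the columns of the square root of that matrix. Then Eq. (3) becomes a problem in $\mathbb R^{m+1}$ whose objective is jointly continuous and $2c_0$-strongly convex. So $f_i(x)$ is continuous in the matrix and the parameters. These range over a compact set, so the continuity is uniform. ∎

### A.10 Proof of Theorem 3

We may assume $\gamma\ge(\ln m)^{-2}$. Indeed, $\mathcal P_\gamma$ grows as $\gamma$ decreases, so the bound at $(\ln m)^{-2}$ covers all smaller margins, with $a$ replaced by $ae^{-A}$.

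(a) Draw $(t,y)$ from $Q$, draw $z$ uniformly from $\{1,\dots,50m^2\}$, and put $x=x(t,z)$. With probability at least $0.99$, the sample indices are distinct.

Apply Lemma 4 to the polynomials of degree at most $D$, normed by $L^2(\omega)$ on the positive component and by $L^2(\omega_-)$ on the tail. By Lemma 1(c), the diagonal bound is $O(\ln^2m)$, whereas $\delta m\ge\rho m\ge\sqrt m$. So for large $m$, all such polynomials satisfy

$$\rho\int p^2d\omega\le\frac2m\sum_{y_l=1}p(t_l)^2,\qquad \delta\int p^2d\omega_-\le\frac2m\sum_{y_l=-1}p(t_l)^2. \tag{8}$$

These events and that of Lemma 2 hold together with probability at least $0.9$. None of them depends on the kernel or the parameters.

Use Lemma 6 with $\tau=1/2$, so that $M\le4\rho m$. Together with Lemma 2 and Eq. (4), it gives
$$G_1(-\gamma)\le-\delta+\sqrt{M/n_0}\le-\tfrac34\delta,\qquad \sum_{y_l=1}G_1(t_l)^2\le20\rho m,\qquad \sum_{y_l=-1}G_2(t_l)^2\le16\Lambda\rho m.$$

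Let $p_i$ be the Taylor polynomial of $G_i$ of degree $\lfloor D/2\rfloor$. On $[-1/2,1/2]$, Cauchy's estimates give $|G_i-p_i|\le\sqrt M\,2^{-\lfloor D/2\rfloor}\le m^{-10}$. Also $|G_2|=O(\sqrt m)$, by its bound at one negative sample and Lemma 6. Hence $G_1$ and $G_2^2$ are within $1/(2m)$ of $p_1$ and $p_2^2$. Applying Eq. (8) to $p_1$ and $p_2$ yields
$$\int G_1^2\,d\omega\le41,\qquad \int G_2^2\,d\omega_-\le33\Lambda\rho/\delta.$$

So Lemma 3 applies to $F_i(t,z)=f_i(x(t,z))$, with $z$ uniform over the unused indices. A new point has an unused index with probability at least $1/2$. Therefore $R_P(f_S)\ge\rho\eta^2/(64B)$, and Eq. (4) gives Eq. (6).

(b) Take $\kappa$ and $U$ from Lemma 7, and transport the distribution of (a) by $U$. For $\kappa$, each hypothesis of Lemma 3 was verified with slack that does not depend on the sample or the parameters. All fitted functions are bounded by $\sqrt{2\Lambda/c_0}$. So for small enough $\varepsilon$, the hypotheses also hold for $k$. ∎

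### A.11 Proof of Theorem 4

Choose $\tau\in(\gamma,1)$ and $b$ with $\beta(\gamma/\tau)<b<\min(1,\beta(\gamma)+\epsilon)$, and put $\alpha=m^{-b}$. With probability $\alpha$, let $(t,y)=(\gamma,1)$. Otherwise let $y=-1$ and draw $t$ from the measure $\mu$ of Eq. (2). Put $x=x(t,z)$ as in A.10.

For large $m$, with probability at least $0.9$, the indices are distinct and $n_+\le2\alpha m$. For a dot-product kernel, Lemma 6 then holds with $M=O(\alpha m)$. There are two cases.

- If $\int G_2^2\,d\mu\ge\alpha$, the negatives with unused indices contribute at least $\alpha/8$ to the $L_2$-risk.
- Otherwise $|G_2|<1$ somewhere on $[-\tau,-\gamma]$, so $|G_2|\le1+2\sqrt M$ on the disc. Equation (2) gives $G_2(\gamma)^2=O(\alpha m^{\beta(\gamma/\tau)})$, which is at most $1/4$ for large $m$. The positives with unused indices then contribute at least $\alpha/(8\Lambda)$.

In both cases $R_{2,P}(f_2)\ge\alpha/(8\Lambda)$. As in A.10(b), Lemma 7 transfers half of this bound to $k$. For large $m$, this exceeds $m^{-\beta(\gamma)-\epsilon}$. ∎

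### A.12 Proof of Lemma 8

By symmetry, take $i=1$. Draw $m+1$ samples, and let $g$ minimize
$$\mathcal J(f)=\sum_{l=1}^{m+1}L_1(y_l,f(x_l))+mc_1\|f\|^2.$$
Let $g_l$ be the minimizer with sample $l$ removed. It solves Eq. (3) for the other $m$ samples. Write $e_l=L_1(y_l,g(x_l))$.

There are subgradients $u_l$ of $L_1(y_l,\cdot)$ at $g(x_l)$ such that

$$2mc_1g+\sum_lu_l\Phi(x_l)=0. \tag{9}$$

Strong convexity gives $2mc_1\|g-g_l\|\le\sqrt2\,|u_l|$, so $|g_l(x_l)-g(x_l)|\le|u_l|$. Therefore $L_1(y_l,g_l(x_l))$ is at most

- $4e_l$ for a positive sample,
- $(1+2\Lambda)^2e_l$ for a negative sample when $q=2$,
- $e_l+\Lambda u_l$ for a negative sample when $q=1$.

In the last case $u_l\ge0$ and $u_l(1+g(x_l))=e_l$. Pairing Eq. (9) with $g$ then gives
$$\sum_{y_l=-1}u_l=\sum_{y_l=-1}e_l+2\sum_{y_l=1}e_l+2mc_1\|g\|^2\le2\mathcal J(g).$$

For both values of $q$ and every $f\in H$, we conclude that $\sum_lL_1(y_l,g_l(x_l))\le9\Lambda^2\mathcal J(g)\le9\Lambda^2\mathcal J(f)$. Take expectations and divide by $m+1$. ∎

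### A.13 Proofs of Theorem 5 and Corollary 1

A misclassified positive point has $|f_1|\ge1/2$ or $f_2\le1/2$, and a symmetric statement holds for negative points. So every error incurs total loss at least $1/(8\Lambda)$. This proves the first inequality of Theorem 5.

Write $\beta=\beta(r\gamma)$, define $N\ge0$ by $e^{2N}=1/c$, and put $G=\cosh(N\varphi_{r\gamma})$. Since $\arctan$ is odd and $\cosh$ is even, $G$ is an even function of the square root in Eq. (1). Hence $G$ is analytic in the whole unit disc. It is real on the real axis and satisfies
$$|G|\le e^N\ \text{on the disc},\qquad |G|\le1\ \text{on }[r\gamma,1),\qquad G\ge\tfrac12e^{N\beta}\ \text{on }(-1,-r\gamma].$$
By Parseval's identity, its Taylor coefficients $g_j$ satisfy $\sum_jg_j^2\le1/c$.

Let $f(x)=-2e^{-N\beta}G(r\langle w,x\rangle)$. Then $f\le-1$ on negatives and $f^2\le4c^\beta$ on positives, so $R_{1,P}(f)\le2c^\beta$. The feature map $x\mapsto(\sqrt{1-r^2}\,r^jx^{\otimes j})_{j\ge0}$ of $k$ shows that
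$$c\|f\|^2\le\frac{4c^{1+\beta}}{1-r^2}\sum_jg_j^2\le\frac{4c^\beta}{1-r^2}.$$
Lemma 8 gives $\mathbb ER_{1,P}(f_1)\le54\Lambda^2c^\beta/(1-r^2)$. The same bound holds for $f_2$ by symmetry, which proves Theorem 5.

For Corollary 1, the lower bounds follow from Theorems 3(b) and 4 with $c_0=\min(c_1,c_2)$. For the upper bounds, use Theorem 5 with $c=1/m$. The choice $r=1/2$ gives $\beta(r\gamma)\ge\sqrt\gamma$ for $\gamma\le\gamma_0$, and letting $r\to1$ gives the exponent $\beta(\gamma)$. ∎
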